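\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pro}{\mathbf{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Convergence Proof for Constrained Bandwidth Sharing with Stochastic Learning in Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main convergence theorem of Chattopadhyay, B{\l}aszczyszyn and Altman on learning to share bandwidth between static and mobile users. Their algorithm estimates mean data rates, and tunes a randomization probability and a Lagrange multiplier on two timescales. We observe that both parameters are driven by the same scalar error, whose mean is monotone in each of them. As a result, one elementary lemma on real sequences handles every recursion of the algorithm, with no differential equation and no separation of timescales. As in the original analysis, the rates are bounded and the static users have positive mean rates. We take ergodicity of the fading to mean that the rates average out under the step sizes in use. This holds for finite irreducible and for uniformly ergodic Markov fading. It is also necessary for the conclusion, and positive recurrence alone does not imply it. Under this condition, almost surely, the estimates converge to the mean rates, and the parameters converge to the set on which the rate constraint holds with equality, whenever that set is nonempty.
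\end{abstract}

\section{Introduction}\label{sec:intro}
A cellular base station serves users who stay in place along with users who cross its cell in vehicles. The channel of a moving user is hard to track, but its position is predictable. It is therefore attractive to give the bandwidth to the mobile users when they are well placed, and to the static users otherwise. The rates available at the various positions depend on shadowing and interference, so the base station has to learn them while it operates.

Chattopadhyay, B{\l}aszczyszyn and Altman \cite{cba} proposed a learning algorithm that aims to maximize the throughput of the mobile users while the static users receive a prescribed throughput $R_0$. Besides the rate estimates, it adapts a probability $p$ quickly and a Lagrange multiplier $\xi$ slowly. Their main result \cite[Theorem~4]{cba} states that the estimates converge to the mean rates, and that $(p,\xi)$ approaches the set where the static throughput equals $R_0$.

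Our proof rests on the following observation. The static throughput is nondecreasing in both $1-p$ and $\xi$. While it exceeds $R_0$, both of these quantities drift downwards. Hence, up to a vanishing error, the throughput cannot rise while it is above the target; likewise, it cannot fall while it is below. The relative speed of the two parameters plays no part in this reasoning.

\subsection{Related Work}
The proof in \cite{cba} follows the ODE method in three stages. The estimates are treated by the stability and convergence theorems of \cite[Chapters~2 and~3]{borkar}. Next, $p$ is shown to track an equilibrium $p^*(\xi)$ of a projected ODE, using Lipschitz continuity of $p^*$ and the two timescale argument of \cite[Chapter~6]{borkar}. Finally, $\xi$ is treated by \cite[Theorem~5.3.1]{kc}, and the reader is referred to the appendix of \cite{cck} for the verification of its five conditions. The sampling errors are regarded there as martingale differences, which they need not be when the fading is correlated across slots.

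The authors of \cite{mms} study projected stochastic approximation with Markov noise, motivated by constrained decision problems. They combine the ODE method with the Poisson equation, following \cite{mp}. Two timescale schemes with Markov noise have recently been analysed in \cite{mclz}, without projection and with a globally stable fast equilibrium, and in \cite{sbm}, with projection and with a contractive averaged fast map. Both papers require a unique fast equilibrium. In the present problem the drift of $p$ can vanish for all $p$ at once, so these results do not apply directly.

Several of our tools are classical. Deterministic convergence proofs under necessary and sufficient noise conditions were developed in \cite{kh}, \cite{wck96}, \cite{wck97}. Our Definition~\ref{def:neg} is a form of the decomposition and weighted averaging conditions of \cite{wck96}, \cite{wck97}, and our necessity result adapts their idea. Iterating an inequality that contains a maximum, as we do in Lemma~\ref{lem:mono}, is the device used by Derman and Sacks \cite{ds} to prove Dvoretzky's theorem. Our use of the Poisson equation and of summation by parts comes from \cite{mp}.

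{\em What we add is the use of monotonicity to treat $p$ and $\xi$ together, which removes the two timescale analysis altogether. We are not aware of an earlier proof of the theorem other than the one in \cite{cba}.}

\subsection{Organization and Our Contribution}
\begin{itemize}
\item Section~\ref{sec:model} recalls the model and makes the ergodicity hypothesis precise.
\item Section~\ref{sec:learning} recalls the algorithm and states the convergence theorem. Its proof needs two short deterministic lemmas, the strong law of large numbers, and the almost sure convergence of $L^2$-bounded martingales.
\item Section~\ref{sec:discussion} verifies the ergodicity hypothesis for the usual Markov models. It also shows that the hypothesis is necessary, so that no valid case of \cite[Theorem~4]{cba} is lost by imposing it.
\item Section~\ref{sec:conclusion} concludes, and the appendix contains the proofs.
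\end{itemize}

\section{System Model}\label{sec:model}
We use the single cell model of \cite{cba} with shorter notation. Only the following features matter.
\begin{itemize}
\item Time is slotted, $t=1,2,\dots$. Mobile users arrive in bounded i.i.d.\ batches and cross the cell along fixed routes in at most $L$ slots. The state $s_t$ lists their positions. Thus, for $t>L$, it is a fixed function of the last $L$ batches and takes finitely many values. Let $g$ be its law; we consider only states with $g(s)>0$. Along each residue class of $t$ modulo $L$, the states are i.i.d.
\item In slot $t$, the whole bandwidth goes to the static users ($\eta_t=0$) or to the mobile users ($\eta_t=1$).
\item $X_t(s,i)$ is the data volume delivered in slot $t$ if the state is $s$ and the action is $i$. It is a function of the vector $H_t$ of fading gains, and the fading process is independent of the arrivals. Its stationary mean is $r(s,i)$. In \cite{cba}, $r(s,0)$ and $r(s,1)$ are called $\overline R_{static}(s)$ and $\overline R_{mobile}(s)$.
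\item We have $0\le X_t(s,i)\le B$ for a constant $B$, and $r(s,0)>0$. Both properties are also used in the proof in \cite{cba}.
\end{itemize}

The step sizes are
\[
a_t=t^{-n_1},\qquad b_t=t^{-n_2},\qquad \tfrac12<n_1\le n_2\le1 ,
\]
where \cite{cba} takes $n_1<n_2$. The projection of $x$ onto $[\ell,h]$ is written $[x]_\ell^h$.

In \cite[Assumption~1]{cba}, the fading is required to be an ergodic Markov process so that the sampled rates average out. The sense of ergodicity is not specified there. We use the following one.

\begin{definition}\label{def:neg}
A real sequence $z_t$ is {\em negligible} if
\[
a_tz_t=u_{t+1}-u_t+o(a_t)\quad\text{for some sequence }u_t\to0 .
\]
We write $y_t\approx z_t$ if $y_t-z_t$ is negligible.
\end{definition}

Negligible sequences form a vector space. It contains every sequence that tends to $0$ (take $u_t=0$), and every sequence for which $\sum_t a_tz_t$ converges (take $u_t=-\sum_{k\ge t}a_kz_k$).

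\begin{assumption}\label{ass:erg}
For all $s$ and $i$, almost surely, $X_t(s,i)\approx r(s,i)$.
\end{assumption}

Theorem~\ref{thm:erg} below shows that this holds for the usual ergodic Markov models, and that it cannot be weakened.

\section{Learning Algorithm for the Constrained Problem}\label{sec:learning}

\subsection{The Randomized Policy}
Fix $\epsilon\in(0,1]$, $\delta>0$ and $A>0$. The decision rule of \cite{cba} has parameters $(p,\xi)\in[0,1]\times[0,A]$, and uses values $q_0$ and $q_1$ for the static and mobile rates in the current state. Each of the two actions is {\em forced} with probability $\epsilon/2$. Otherwise, one draws $\Delta$, uniformly from $[-\delta,0]$ with probability $p$ and uniformly from $(0,\delta]$ with probability $1-p$. The action is then $0$ if $q_1<(\xi+\Delta)q_0$, and $1$ if $q_1>(\xi+\Delta)q_0$. Ties may be broken by any rule based on the past.

If $q_0>0$ and $\theta=q_1/q_0$, then action $0$ has probability
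\[
\psi(p,\xi,\theta)=\frac\epsilon2+(1-\epsilon)\left(p\Big[\frac{\xi-\theta}{\delta}\Big]_0^1+(1-p)\Big[1+\frac{\xi-\theta}{\delta}\Big]_0^1\right).
\]
This function is Lipschitz, nonincreasing in $p$ and nondecreasing in $\xi$. So is the mean static throughput obtained when the rule uses the true mean rates,
\[
T(p,\xi)=\sum_s g(s)\,r(s,0)\,\psi\Big(p,\xi,\frac{r(s,1)}{r(s,0)}\Big).
\]
The range of $T$ is therefore $[T(1,0),T(0,A)]$. The parameters that meet the constraint with equality form the set\footnote{In \cite{cba}, its points are written $(p^*_\epsilon(\xi),\xi)$, where $p^*_\epsilon(\xi)$ solves $T(p,\xi)=R_0$. Since $T$ is affine in $p$, there is at most one solution unless every $p$ is a solution. In that case \cite{cba} singles out none of them, and all belong to the set.}
\[
\mathcal K_\epsilon(R_0)=\{(p,\xi)\in[0,1]\times[0,A]:\ T(p,\xi)=R_0\}.
\]

\subsection{The Learning Algorithm}
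Let $I_t(s,i)=\ind\{s_t=s,\eta_t=i\}$ and $\nu_t(s,i)=\sum_{k\le t}I_k(s,i)$. The static users receive the volume $Y_t=\sum_sI_t(s,0)X_t(s,0)$ in slot $t$. The current estimate of $r(s,i)$ is denoted by $Q_t(s,i)$.

\begin{algorithm}[{\cite[Algorithm~2]{cba}}]\label{alg}
Fix any initial estimates and any $(p_1,\xi_1)\in[0,1]\times[0,A]$. In slot $t$, choose $\eta_t$ by the rule above, with parameters $(p_t,\xi_t)$ and $q_i=Q_t(s_t,i)$. The random draws for this decision are independent of the arrivals, the fading and all earlier draws. Then set
\begin{align*}
Q_{t+1}(s,i)&=Q_t(s,i)+a_{\nu_t(s,i)}\,I_t(s,i)\big(X_t(s,i)-Q_t(s,i)\big),\\
p_{t+1}&=\big[p_t+a_t(Y_t-R_0)\big]_0^1,\\
\xi_{t+1}&=\big[\xi_t-b_t(Y_t-R_0)\big]_0^A .
\end{align*}
An estimate with $I_t(s,i)=0$ is left unchanged.
\end{algorithm}

\subsection{Convergence of the Learning Algorithm}
\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, under Assumption~\ref{ass:erg}, the iterates of Algorithm~\ref{alg} almost surely satisfy
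\[
Q_t(s,i)\to r(s,i)\ \text{ for all }s,i,\qquad\text{and}\qquad T(p_t,\xi_t)\to[R_0]_{T(1,0)}^{T(0,A)} .
\]
In particular, if $\mathcal K_\epsilon(R_0)$ is nonempty, then $(p_t,\xi_t)\to\mathcal K_\epsilon(R_0)$ almost surely.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

\subsection{Remarks on Theorem~\ref{thm:main}}
\begin{itemize}
\item {\em The target set.} The convergence of the estimates and the last sentence of the theorem are the assertions of \cite[Theorem~4]{cba}. Convergence to $\mathcal K_\epsilon(R_0)$ presupposes that this set is nonempty. Assumption~2 of \cite{cba} concerns $\epsilon=0$ and does not ensure this for every $\epsilon$; for instance, $T$ is constant when $\epsilon=1$. We do not use that assumption. If the set is empty, Theorem~\ref{thm:main} says that the throughput tends to the attainable value closest to $R_0$.
\item {\em Small $\epsilon$.} In \cite{cba}, $A$ is chosen so that the threshold policy with multiplier $A$ gives a static throughput $R_A>R_0$. We have $T(0,A)\ge(1-\epsilon)R_A$ and $T(1,0)\le\epsilon B/2$. With that choice and $R_0>0$, the set $\mathcal K_\epsilon(R_0)$ is thus nonempty for all small $\epsilon$.
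\item {\em Conditions that are not needed.} The theorem allows $n_1=n_2$. It also allows every $\delta>0$, whereas \cite{cba} bounds $\delta$ in terms of $\epsilon$ and of the gaps between the unknown ratios $r(s,1)/r(s,0)$.
\end{itemize}

\section{Additional Discussion}\label{sec:discussion}
The next result relates Assumption~\ref{ass:erg} to the Markov hypothesis of \cite{cba}. For a Markov chain with kernel $P$ and stationary law $\mu$, let $d_k(x)$ be the total variation distance between $P^k(x,\cdot)$ and $\mu$.

\begin{theorem}\label{thm:erg}
Consider the model of Section~\ref{sec:model}.
\begin{itemize}
\item[(i)] Assumption~\ref{ass:erg} holds if $H_t$ is a finite irreducible Markov chain, or a uniformly ergodic chain ($\sup_xd_k(x)$ decays geometrically), or a stationary chain for which $\int d_k\,d\mu$ decays geometrically.
\item[(ii)] If $Q_t(s,i)\to r(s,i)$ almost surely for all $s,i$ under Algorithm~\ref{alg}, then Assumption~\ref{ass:erg} holds.
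\item[(iii)] For each $n_1\in(\frac12,1)$, Assumption~\ref{ass:erg} can fail when the gains are bounded, stationary, irreducible, aperiodic and positive recurrent Markov chains on a countable set.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:erg}.
\end{proof}

Part~(i) includes i.i.d.\ fading. By part~(ii), Theorem~\ref{thm:main} covers every fading process for which the conclusion of \cite[Theorem~4]{cba} is true. By parts~(ii) and~(iii), that conclusion can be false if ``ergodic'' is read as merely aperiodic and positive recurrent.

\section{Conclusion}\label{sec:conclusion}
We have proved the convergence theorem for the constrained learning algorithm of \cite{cba} by a monotonicity argument, under an averaging condition on the fading that is also necessary. The argument relies on a single error signal driving all the parameters, so it does not cover the extension to several rate constraints suggested in \cite{cba}. It also gives no rate of convergence. Both would be natural subjects for further work.

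\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
All conditions on sequences below are required only for large $t$.

\subsection{Two deterministic lemmas}
Call $w_t$ {\em slow} if it is bounded and $w_t-w_{t-1}=O(a_t)$. Products and Lipschitz functions of slow sequences are slow. Call positive step sizes $c_t$ {\em regular} if
\[
\textstyle\sum_tc_t=\infty,\qquad c_t=O(a_t),\qquad c_{t-1}/c_t=1+O(1/t).
\]
Both $a_t$ and $b_t$ are regular.

\begin{lemma}\label{lem:abel}
Let $z_t$ be negligible.
\begin{itemize}
\item[(a)] If $w_t$ is slow, then $w_tz_t$ is negligible.
\item[(b)] If $c_t$ is regular, then $c_tz_t=v_{t+1}-v_t+o(c_t)$ for some sequence $v_t\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $u_t$ from Definition~\ref{def:neg}. For any bounded $w_t$, the sequence $v_t=w_{t-1}u_t$ tends to $0$, and
\[
a_tw_tz_t=v_{t+1}-v_t-(w_t-w_{t-1})u_t+o(a_t|w_t|).
\]
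This gives (a). For (b), take $w_t=c_t/a_t$. Then $w_t-w_{t-1}=O(w_t/t)=O(c_t)$, because $1/t\le a_t$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $F$ be continuous and nondecreasing in each coordinate on a box $\prod_{j=1}^d[\ell^j,h^j]$, with lowest corner $\ell$ and highest corner $h$. Let the points $x_t$ of the box satisfy
\[
x^j_{t+1}=\big[x^j_t-c^j_t\,y_t\big]_{\ell^j}^{h^j},\qquad j=1,\dots,d,
\]
where each $c^j_t$ is regular and $y_t$ is a bounded real sequence. Let $z_t$ be negligible, and let $\lambda_t\ge\lambda>0$.
\begin{itemize}
\item[(a)] If $y_t\ge\lambda_tF(x_t)+z_t$, then $\limsup_t F(x_t)\le\max\{0,F(\ell)\}$.
\item[(b)] If $y_t\le\lambda_tF(x_t)+z_t$, then $\liminf_t F(x_t)\ge\min\{0,F(h)\}$.
\item[(c)] If $y_t\approx\lambda_tF(x_t)$, then $F(x_t)\to[0]_{F(\ell)}^{F(h)}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Fix $\gamma>\max\{0,F(\ell)\}$, put $\kappa=\lambda\gamma/2$, and call $t$ {\em high} if $F(x_t)>\gamma$. By Lemma~\ref{lem:abel}(b), there are sequences $v^j_t\to0$ such that $c^j_ty_t\ge\kappa c^j_t+v^j_{t+1}-v^j_t$ at all large high times. Since $[x]_{\ell^j}^{h^j}\le\max\{\ell^j,x\}$, at these times
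\[
x^j_{t+1}+v^j_{t+1}\le\max\big\{\ell^j+v^j_{t+1},\ x^j_t+v^j_t-\kappa c^j_t\big\}.
\]
Let $e_m=\max_j\sup_{t\ge m}|v^j_t|$, so that $e_m\to0$. If $m$ is large and all $t$ with $m\le t<n$ are high, iteration gives
\begin{equation}\label{eq:run}
x^j_n\le\max\Big\{\ell^j,\ x^j_m-\kappa\sum_{t=m}^{n-1}c^j_t\Big\}+2e_m\qquad\text{for every }j.
\end{equation}

Suppose that all large times were high. Letting $n\to\infty$ and then $m\to\infty$ in \eqref{eq:run} would give $x_n\to\ell$, and hence $F(\ell)\ge\gamma$. This is false, so infinitely many times are not high.

Now let $n$ be a large high time, and let $k$ be the last earlier time that is not high. Then $k\to\infty$ as $n\to\infty$. By \eqref{eq:run} with $m=k+1$, and since $c^j_ky_k\to0$,
\[
x^j_n\le x^j_{k+1}+2e_{k+1}=x^j_k+o(1)\qquad\text{for every }j .
\]
Monotonicity and uniform continuity of $F$ give $F(x_n)\le F(x_k)+o(1)\le\gamma+o(1)$. Hence $\limsup_tF(x_t)\le\gamma$, which proves (a).

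Part (b) is part (a) applied to $-x_t$, $-y_t$, $-z_t$ and the function $x\mapsto-F(-x)$. Part (c) follows from (a), (b) and $F(\ell)\le F\le F(h)$.
\end{proof}

\subsection{Removing the randomness}\label{app:random}
When a pair $(s,i)$ is fixed, we omit it from the notation and put $J_t=\ind\{s_t=s\}$. Let $\pi_t=\pi_t(s,i)$ be the probability with which the algorithm, given its history, would take action $i$ in slot $t$ if the state were $s$. Thus $\epsilon/2\le\pi_t\le1$. Since $a_1=1$ and $a_t\le1$, the estimate $Q_t$ lies in $[0,B]$ after its first update. We claim that, almost surely,
\begin{gather}
\liminf_t\nu_t/t\ge\epsilon g/2,\label{eq:count}\\
J_t\approx g,\qquad J_tX_t\approx gX_t,\label{eq:state}\\
I_tQ_t\approx\pi_tJ_tQ_t,\qquad I_tX_t\approx\pi_tJ_tX_t.\label{eq:action}
\end{gather}

Along each residue class modulo $L$, the events ``$s_t=s$ and action $i$ is forced'' are independent and have probability $\epsilon g/2$. The strong law gives \eqref{eq:count}.

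For the other claims, note that $\sum_ta_t^2<\infty$. Hence $\sum_ta_tz_t$ converges almost surely whenever the $z_t$ are martingale differences bounded in $L^2$. Given the whole fading process, each of $J_t-g$ and $(J_t-g)X_t$ is a bounded sequence of independent centred variables along each residue class. Adding the $L$ convergent series gives \eqref{eq:state}. Next, let $\mathcal F_t$ be generated by the whole arrival and fading processes and by the random draws before slot $t$. Then $Q_t$ and $X_t$ are bounded and $\mathcal F_t$-measurable, $I_t$ is $\mathcal F_{t+1}$-measurable, and $\E(I_t\mid\mathcal F_t)=\pi_tJ_t$. This gives \eqref{eq:action}.

Fix a sample path on which \eqref{eq:count}--\eqref{eq:action} hold for all $(s,i)$. For large $t$, the recursion for the estimate reads
\[
Q_{t+1}=Q_t-c_ty_t\in[0,B],\qquad c_t=a_{\nu_t},\qquad y_t=I_t(Q_t-X_t).
\]
The steps $c_t$ are regular, by \eqref{eq:count} and because $\nu_t-\nu_{t-1}\in\{0,1\}$. It follows that $Q_t$ is slow. So are $p_t$ and $\xi_t$, because $Y_t$ is bounded and $b_t\le a_t$.

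\subsection{Convergence of the estimates}
From here on we also use Assumption~\ref{ass:erg}, that is, $X_t\approx r$. By \eqref{eq:action} and \eqref{eq:state},
\[
y_t\approx\pi_tJ_t(Q_t-X_t)\le Q_t-\tfrac\epsilon2J_tX_t\approx Q_t-\tfrac\epsilon2gr .
\]
Lemma~\ref{lem:mono}(b) on $[0,B]$, with $F(x)=x-\epsilon gr/2$ and $\lambda_t=1$, gives $\liminf_tQ_t\ge\epsilon gr/2$. In particular, $Q_t(s,0)$ is eventually bounded away from $0$. Therefore
\begin{equation}\label{eq:pi}
\pi_t(s,0)=1-\pi_t(s,1)=\psi\Big(p_t,\xi_t,\frac{Q_t(s,1)}{Q_t(s,0)}\Big)
\end{equation}
for large $t$, and $\pi_t$ is slow for both actions.

By Lemma~\ref{lem:abel}(a), we may now multiply the two relations in \eqref{eq:state} by $\pi_tQ_t$ and $\pi_t$, respectively. Together with \eqref{eq:action}, this gives
\begin{equation}\label{eq:drift}
y_t\approx g\pi_t(Q_t-X_t).
\end{equation}
In the same way $\pi_tX_t\approx\pi_tr$, so $y_t\approx g\pi_t(Q_t-r)$. Lemma~\ref{lem:mono}(c), with $F(x)=x-r$ and $\lambda_t=g\pi_t$, yields $Q_t\to r$.

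\subsection{Convergence of the parameters}
By \eqref{eq:action}, \eqref{eq:state}, Assumption~\ref{ass:erg} and Lemma~\ref{lem:abel}(a),
\[
Y_t\approx\sum_sg(s)\,r(s,0)\,\pi_t(s,0)=T(p_t,\xi_t)+o(1).
\]
The equality follows from \eqref{eq:pi}, since the estimates converge and $\psi$ is Lipschitz. Moreover,
\[
1-p_{t+1}=\big[1-p_t-a_t(Y_t-R_0)\big]_0^1,\qquad \xi_{t+1}=\big[\xi_t-b_t(Y_t-R_0)\big]_0^A .
\]
Thus Lemma~\ref{lem:mono}(c) applies to $x_t=(1-p_t,\xi_t)$, with driving sequence $Y_t-R_0$, with $\lambda_t=1$, and with $F(x^1,x^2)=T(1-x^1,x^2)-R_0$. It gives the stated limit of $T(p_t,\xi_t)$.

If $\mathcal K_\epsilon(R_0)$ is nonempty, this limit is $R_0$. By continuity of $T$, every limit point of the bounded sequence $(p_t,\xi_t)$ then lies in $\mathcal K_\epsilon(R_0)$. \qed

\section{Proof of Theorem~\ref{thm:erg}}\label{app:erg}

\subsection{Markov fading}
Write $X_t=\varphi(H_t)$. In each of the three cases, the Poisson equation $f-Pf=\varphi-r$ has a solution with $\sup_t\E f(H_t)^2<\infty$. For a finite irreducible chain, this holds because the range of $f\mapsto f-Pf$ consists of all functions of $\mu$-mean zero. In the other two cases, take $f=\sum_{k\ge0}(P^k\varphi-r)$. Since $|P^k\varphi-r|\le Bd_k$ and $d_k^2\le d_k$, this series converges uniformly in the second case and in $L^2(\mu)$ in the third.

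With $f_t=f(H_t)$, we have
\[
X_t-r=\big(f_{t+1}-Pf(H_t)\big)+(f_t-f_{t+1}).
\]
The first terms are martingale differences bounded in $L^2$. For the second terms,
\[
\sum_{t=1}^na_t(f_t-f_{t+1})=f_1-a_nf_{n+1}-\sum_{t=2}^n(a_{t-1}-a_t)f_t .
\]
This converges almost surely, because $\sum_na_n^2\,\E f_{n+1}^2$ and $\sum_t(a_{t-1}-a_t)\E|f_t|$ are finite. Hence $\sum_ta_t(X_t-r)$ converges almost surely, which proves (i).

\subsection{Necessity}
Appendix~\ref{app:random} does not use Assumption~\ref{ass:erg}. If the estimates converge to the means, then $Q_t(s,0)$ is eventually bounded away from $0$. So $\pi_t$ is slow and \eqref{eq:drift} holds, as before.

The sequence $z_t=(Q_t-Q_{t+1})/a_t$ is negligible, with $u_t=r-Q_t$. The sequence $a_t/c_t=(\nu_t/t)^{n_1}$ is slow. Hence $y_t=(a_t/c_t)z_t\approx0$ by Lemma~\ref{lem:abel}(a). Multiplying \eqref{eq:drift} by the slow sequence $1/(g\pi_t)$ gives $X_t\approx Q_t\approx r$, which proves (ii).

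\subsection{An example with long fades}
Let $U$ be an integer random variable with $\Pro(U\ge k)=(k+1)^{-1/n_1}$ for $k\ge0$. Then $\beta=1+\E U$ is finite. Let $N_t$ be the chain that moves from $k\ge1$ to $k-1$, and jumps from $0$ to an independent copy of $U$. It is irreducible, aperiodic and positive recurrent, and we start it in its stationary law.

Consider one static user with serving gain $G_t=1/(1+N_t)$, and let the gains of the finitely many other links be independent copies of this process. The static rate is $X_t=\log(1+G_t/(1+Z_t))$, where $Z_t\ge0$ is the interference. Then $0<X_t\le G_t\le1$ and $r>0$.

Let $t_j$ be the time of the $j$-th visit of $N_t$ to $0$, let $U_j$ be the jump that follows, and let $m_j=\lceil j^{n_1}\rceil$. By the strong law, $t_j/j\to\beta$. Since $\Pro(U_j\ge m_j)\sim1/j$, the second Borel--Cantelli lemma shows that, almost surely, $U_j\ge m_j$ for infinitely many $j$.

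For these $j$, the chain takes distinct values on the window $W_j=\{t_j+1,\dots,t_j+m_j\}$, so $\sum_{t\in W_j}X_t=O(\log j)$. Also $\sum_{t\in W_j}a_t\to\beta^{-n_1}$. Along these $j$, therefore,
\[
\sum_{t\in W_j}a_t(X_t-r)\to-r\beta^{-n_1}\ne0 .
\]
If $X_t-r$ were negligible, these sums would tend to $0$ by Definition~\ref{def:neg}. This proves (iii). \qed

\end{document}
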